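# On Computing the Optimal Reward of Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regret in bandits with knapsacks (BwK) is defined against OPT, the expected reward of the best policy that knows all distributions. Analyses usually replace OPT by a linear programming relaxation, whose error over $T$ rounds can be of order $\sqrt T$. Ren, Liu, and Shroff left open whether OPT can be computed or approximated in polynomial time. We answer this question without any complexity assumption. For any fixed number of resources with budgets proportional to $T$, error $\sqrt T/(\log T)^C$ is achievable in polynomial time for every constant $C$. Error $\sqrt T/(\log T)^{(\log\log T)^{1+\epsilon}}$ is not, even for one fixed set of arms, and achieving error $T^{1/2-\epsilon}$ for these arms is EXP-complete. Exact computation is EXP-complete with one resource and a constant number of arms. For arbitrary budgets and a fixed number of resources, we give a polynomial-time approximation scheme that uses no extra budget.

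**Index Terms**—multi-armed bandits, bandits with knapsacks, stochastic knapsack, computational complexity

## I. INTRODUCTION

### A. Background

In bandits with knapsacks (BwK) [5], each pull of an arm earns a reward and uses random amounts of several resources. Play ends when a resource is exhausted. The model covers pricing with limited inventory, ad allocation, and network revenue management.

A learner is compared with OPT, the expected reward of the best policy that knows the distributions. In a standard bandit problem, OPT is the horizon times the largest mean reward. In BwK, it is the value of a dynamic program, and analyses usually substitute the value of a linear program (LP).

For horizon $T$ and budgets proportional to $T$, the substitution costs $\tilde O(\sqrt T)$ [5]. This order is attained by one arm with reward 1, a fair Bernoulli cost, and budget $T/2$. Such an error is harmless for worst-case bounds, but it is far larger than a logarithmic regret.

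In their study of logarithmic regret, Ren, Liu, and Shroff [22, Section I-B] adopted the LP because OPT was not available. They observed that computing OPT is NP-hard, and left open whether it can be found or approximated in polynomial time. This paper determines how close to OPT an efficiently computable benchmark can be.

### B. Problem Formulation

**Notations.** We write $[k]:=\{1,\dots,k\}$ and $(a)^+:=\max\{a,0\}$, and $\log$ has base 2. Unless marked otherwise, norms and distances are in $\ell_\infty$. A *box* is a product of nonempty closed intervals.

**Arms.** There are $n$ arms and $d$ resources. A pull of arm $x$ gives a reward with mean $\mu_x\in[0,1]$ and an independent cost vector in $[0,1]^d$ with mean $\vec\lambda_x$. Different pulls are independent.

**Resources.** Resource $j$ has budget $B(j)>0$. Resource $d$ is time: each pull uses one unit of it, and $B(d)=T$ is an integer. As in [22], play stops after the first pull at which some total cost reaches its budget, and that pull is rewarded. We write $\mathrm{OPT}=\mathrm{OPT}(\vec B)$ for the largest expected total reward of an adaptive policy.

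**Input.** The input lists the mean rewards, the finitely supported cost distributions, and the budgets, using rational numbers in binary. Its length is $L$. As for the classical knapsack problem, *polynomial time* means deterministic time polynomial in $L$, and hence in $\log T$. EXP is the class of problems solvable in time $2^{\mathrm{poly}(L)}$.

Our algorithms allow the costs of different resources to be correlated. Our hard instances have independent costs and allow a dummy arm that uses only time, so they lie in the model of [22].

### C. Main Results

Fix $d$, and let the budgets be proportional to $T$. For large $T$, the picture is as follows.

| Additive error | Complexity | Result |
|---|---|---|
| $\sqrt T\,2^{-C\log\log T}$, any constant $C$ | polynomial time | Theorem 5 |
| $\sqrt T\,2^{-(\log\log T)^{2+\epsilon}}$ | not polynomial time | Theorem 3 |
| $\sqrt T\,2^{-(\log T)^{\epsilon}}$ | EXP-complete | Theorem 3 |

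Both negative results are unconditional. They hold for a single set of arms, with only the budgets as input. Thus the LP error can be improved by any power of $\log T$, and by little more.

We also treat general budgets. Exact computation is EXP-complete for one resource and constantly many arms (Theorem 4). For every fixed $d$, OPT has a polynomial-time approximation scheme (PTAS), which also returns a near-optimal policy for the original budgets (Theorem 6).

### D. Related Works

The worst-case regret of BwK was studied in [1], [5]. Logarithmic bounds were obtained in [9], [18], [22], [23] for deterministic costs or under conditions on the LP. These analyses go through the LP or the best fixed distribution over arms.

With known distributions, BwK is a stochastic knapsack problem with unlimited copies of each item. The authors of [8] gave constant-factor approximations for the single-copy problem and proved PSPACE-hardness for several variants. The schemes of [7], [17] need extra capacity, including the scheme in [17] for unlimited copies. The authors of [14] gave a scheme without extra capacity for the covering version with one resource, and listed the packing version as open. Theorem 6 gives a PTAS for that version.

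EXP-completeness is known for finite-horizon Markov decision processes (MDPs) with a binary horizon [6] and for stateless two-player counter games [2]. These results concern exact solutions, and the system is part of the input. Theorem 3 concerns a fixed stateless system and tolerates an error of almost $\sqrt T$.

We borrow several tools. The lower bounds use the interactive proofs of [10], [19] and the geometric encoding of counter machines, as in [15]. They also use the idea of [3] that functions convex along prescribed directions limit where a martingale can go. The algorithms use blocks and repeated doubling [14], maximum-volume bases [4], exact treatment of the few largest items [12], and approximate counters [21].

## II. PRELIMINARIES

We use the Hoeffding and Azuma inequalities and two other standard bounds. A sum $X$ of independent $[0,1]$-valued variables satisfies
$$\mathbb P\{X\le \mathbb EX/2\}\le e^{-\mathbb EX/8}.\tag{1}$$
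A martingale with $M_0=0$, increments bounded by $g$, and total conditional variance at most $v$ satisfies [11]
$$\mathbb P\{\max_t|M_t|\ge u\}\le 2\exp\left(-\frac{u^2}{2v+2gu/3}\right).\tag{2}$$

A *counter game* has $c$ integer counters, a finite set $V$ of nodes, and finitely many moves. Each move has a source node and is of one of two kinds.

- An *update move* has one target node and adds a vector in $\{-1,0,1\}^c$ to the counters. Its *guard* may require some counters to be zero and others to be at least one.
- A *coin move* goes to one of two targets with equal probability. It has no guard and no update.

From a start node, the player repeatedly chooses a move whose guard holds. The player wins at an accepting node, which has no moves, and loses if stuck elsewhere.

The *support* $V_r$ of a move $r$ consists of its source and targets. Two nodes are *adjacent* if some support contains both. A game is *sparse* if the nodes of each move are distinct, supports of different moves share at most one node, and a node outside a support is adjacent to at most one node in it.

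Fix an EXP-complete language $\mathcal L$ that, on inputs of length $\ell$, is decidable in time $2^{O(\ell)}$ but not in time $2^{o(\ell)}$. One can take the disjoint union of a padded EXP-complete language and a language from the time hierarchy theorem [13]. The next lemma is essentially due to [10]. We prove it in the appendix because we need its space bound.

**Lemma 1.** *There are a sparse counter game and an integer $a$ with the following property. For a string $\omega$ of length $\ell\ge1$, let $R:=2^{a\ell^2}$. Start with the binary number $1\omega$ in the first counter and zero in the others. Then every play has at most $R$ moves and keeps all counters in $[0,R]$. The optimal winning probability is $1$ if $\omega\in\mathcal L$, and at most $1/2$ otherwise.*

## III. LOWER BOUNDS

**Notations.** Let finitely many directions $\sigma$, a start point $z_0$, and an integer $h\ge1$ be given. An *$h$-walk* repeatedly chooses a direction and moves by $\pm\sigma/h$ with a fresh fair sign, until it decides to stop. Its choices may depend on the past and on extra randomness.

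**Basic idea.** One pull changes the reward by at most 1, so a gap near $\sqrt T$ must come from accumulated noise. We let the noise of the arms drive an $h$-walk with $h$ close to $\sqrt T$.

The difficulty is that all arms are always available, so nothing forces the walk to follow the rules of a game. We therefore let it perform a move by running along a line until it has gone one unit forward or $R$ units backward. The rare backward exit serves as a spot check: only the exit points of legal moves are acceptable places to stop. This gives the following lemma, whose bounds are uniform in $h$.

**Lemma 2.** *There are constants $D$, $I\ge2$, $c_1>0$ and directions $\sigma_1,\dots,\sigma_{k_0}\in\frac12\mathbb Z^D$ with the following property. From $\omega$, one can compute in polynomial time a point $z_0\in\mathbb Z^D$ and boxes $\mathcal S_1,\dots,\mathcal S_I$ with corners in $\frac12\mathbb Z^D$, all in the ball $\|z\|\le2R$. With $\mathcal S:=\bigcup_i\mathcal S_i$, for every $h\ge 1$:*

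*(a) If $\omega\in\mathcal L$, some $h$-walk stays in this ball and ends in $\mathcal S$ almost surely. At any moment, its expected number of remaining steps is $O(R^2h^2)$.*

*(b) If $\omega\notin\mathcal L$, the endpoint $z$ of every $h$-walk with a bounded number of steps satisfies $\mathbb E\,\mathrm{dist}(z,\mathcal S)\ge c_1R^{-5}$.*

A second difficulty is that budgets impose a convex penalty on the noise, while the distance to a union of boxes is not convex. We force the policy to generate additional noise in a coordinate of its choice. Choosing coordinate $i$ hides the distances to all boxes except $\mathcal S_i$, and splitting the noise among coordinates costs more than it saves.

**Theorem 3.** *There are a fixed set of arms, with fixed $n$ and $d$, and a vector $\vec b\in(0,1]^d$ such that the following holds for every $\epsilon>0$. Given budgets with $\|\vec B-T\vec b\|\le\sqrt T$:*

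*(i) No polynomial-time algorithm computes $\mathrm{OPT}(\vec B)$ within $\sqrt T\,2^{-(\log\log T)^{2+\epsilon}}$ for all large $T$.*

*(ii) Computing $\mathrm{OPT}(\vec B)$ within $\sqrt T\,2^{-(\log T)^{\epsilon}}$ is EXP-complete.*

*All rewards are deterministic. Each arm has at most one random cost, which is a fair Bernoulli variable.*

If the costs are part of the input, one resource suffices for exact hardness.

**Theorem 4.** *There is a constant $n$ such that computing OPT exactly is EXP-complete for $n$ arms and one resource besides time. This holds even if each cost is uniform on at most two values and the time budget is too large to bind.*

**Remark.** *i)* The arms in Theorem 3 are fixed, so the theorem also excludes error bounds such as $C\log T$ or $CT^{0.49}$ where $C$ depends arbitrarily on the distributions.

*ii)* The theorem concerns time polynomial in the input length, and does not exclude time polynomial in $T$. It is also consistent with the known logarithmic regret bounds, whose assumptions make their benchmarks accurate enough for the analysis.

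*iii)* With deterministic costs and constantly many arms, OPT is computable in polynomial time by integer programming [16]. Theorem 4 shows that fair coins turn this problem into an EXP-complete one.

## IV. ALGORITHMS AND ERROR BOUNDS

**Notations.** Let $b:=\min_jB(j)/T$, $P:=2(n+d+1)T$, and $\eta:=\lceil\ln P\rceil$. For a block length $K$, define
$$m:=\lceil T/K\rceil,\qquad \Delta:=8(n+d)\eta\sqrt K.$$
For $y\in\mathbb R^n$, write $\mu(y):=\sum_xy_x\mu_x$ and $\vec\lambda(y):=\sum_xy_x\vec\lambda_x$. Let $\mathcal X$ be the set of vectors $K\vec\lambda(a)$, where $a\in\frac1m\mathbb Z^n$ has at most $d$ nonzero entries and $\|a\|\le m+d+1$.

**Basic idea.** Pulling arms in blocks of length $K$ leaves only $m$ decisions. Rounding pull counts to whole blocks would lose order $K$, so we finish with an LP that chooses the last few blocks fractionally. Only their noise, of order $\sqrt K$, is lost.

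The mean consumption is too large to be stored to accuracy $\sqrt T$ on an ordinary grid. Instead, we add a few extra pulls so that it lies exactly in the small set $\mathcal X$. These are pulls that the optimal policy makes anyway.

---

**Algorithm 1** Block Dynamic Program, with accuracy $\delta$.

1. Let $K$ be the largest power of 4 with $9\Delta/b\le\delta\sqrt T$. If there is none, let $K=1$.
2. For each arm $x$, compute the law of the rounded block noise $\xi_x$ given by Lemma 8.
3. Form an MDP with states $(t,S,z)$, where $0\le t\le m$ and $S\in\mathcal X$. It has three kinds of actions.
   - *Block*, if $t<m$. Choose $x$ and $y\ge0$ with $\|y\|_1\le dK/m$ and $S':=S+K\vec\lambda_x+\vec\lambda(y)\in\mathcal X$. Earn $K\mu_x+\mu(y)$ and go to $(t+1,S',z+\xi_x)$.
   - *Finish*. Choose $y\ge0$ with $\|y\|_1\le2nK$ and $S+z+\vec\lambda(y)\le\vec B+\Delta\vec 1$. Earn $\mu(y)$ and stop.
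   - *Abort*. Earn $-P$ and stop.
4. Return the value $\hat V$ of $(0,0,0)$, found by backward induction. The best $y$ for each transition is found by an LP.

---

**Theorem 5.** *For $\delta\in(0,1]$, Algorithm 1 runs in time $(L/(b\delta))^{O(d)}$, and*
$$|\hat V-\mathrm{OPT}|\le\delta\sqrt T+O\big((n+d)\,b^{-1}\log(2ndT)\big).$$

When budgets are small, a single cost can matter, and even slight rounding can change what fits. Our second algorithm stores the $k$ largest costs of each resource exactly and counts the rest approximately. Randomly skipping an $\epsilon$ fraction of the pulls frees enough budget to cover the counting error.

---

**Algorithm 2** Sketch Dynamic Program, with accuracy $\epsilon$.

1. Scale each resource other than time so that its costs and budget are integers.
2. Let $k:=\lceil8\epsilon^{-1}\ln(d/\epsilon)\rceil$, $\theta:=\epsilon/8$, and $\rho:=\epsilon/(k+2T)$. Let $p$ be the least integer with $6dL\exp(-\theta^22^p/40)\le\rho$.
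3. For each resource, keep a multiset $\mathcal H$, initially $k$ zeros, and a counter $Y$, initially zero.
4. After a pull, insert its cost into $\mathcal H$ and evict a smallest element $c'$. Round $Y+c'$ without bias to one of the two surrounding integers with at most $p$ significant bits. This is the new $Y$.
5. Form the MDP whose states are these sketches. Pulling $x$ earns $\mu_x$. The MDP stops when, for some resource, the estimate $\hat S:=\sum_{c\in\mathcal H}c+Y/(1-\theta)$ reaches the budget.
6. Return the value $\hat V$ and an optimal policy of this MDP.

---

**Theorem 6.** *For any budgets and $\epsilon\in(0,1/4)$, Algorithm 2 runs in time $L^{O(d\epsilon^{-1}\log(d/\epsilon))}$, and*
$$(1-3\epsilon)\,\mathrm{OPT}\le\hat V\le(1+\epsilon)\,\mathrm{OPT}.$$
*Its policy earns at least $(1-4\epsilon)\,\mathrm{OPT}$ under the original budgets.*

**Remark.** *i)* Neither theorem needs a gap, a unique LP solution, or non-degeneracy.

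*ii)* A small change, given in Appendix F, handles the convention with no time limit and no reward for an overflowing pull. This yields the PTAS for unbounded stochastic knapsack asked for in [14].

## V. CONCLUSION

We determined, almost exactly, how well the optimal reward of BwK can be approximated in polynomial time for a fixed number of resources. Any constant relative error is achievable. With proportional budgets, the $\sqrt T$ error of the LP can be divided by $2^{O(\log\log T)}$ but not by $2^{(\log\log T)^{2+\epsilon}}$. The range between these two factors remains open, as does the smallest $d$ for which Theorem 3 holds.

## APPENDIX

Symbols introduced within a proof are local to it. In Parts A–D, constants depend only on $\mathcal L$. In Parts C and D, we assume that $\ell$ is large.

### A. Proof of Lemma 1

**Step 1** is to express the computation by polynomials. Take a one-tape machine for $\mathcal L$ that runs for $2^p$ steps on a cyclic tape of $2^p$ cells, where $p=O(\ell)$. Record the head and state in the tape symbols, so that each new symbol is a function of three neighboring old symbols. We may assume that acceptance is shown by a given symbol in cell 0 at time $2^p$.

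Encode a pair (cell, symbol) by $q=O(\ell)$ bits. Let $A_t(u)$ indicate that the pair $u$ occurs at time $t$. For a polynomial-time predicate $\Gamma$,
$$A_{t+1}(u)=\sum_{u_1,u_2,u_3\in\{0,1\}^q}\Gamma(u,u_1,u_2,u_3)A_t(u_1)A_t(u_2)A_t(u_3).\tag{3}$$

Let $s$ be the least power of two with $s\ge2^{p+4}q$, and let $\mathbb F$ be a prime field of size between $s$ and $2s$. Random elements will be drawn from a fixed subset of size $s$. Replace $A_t$ and $\Gamma$ by their multilinear extensions over $\mathbb F$. Then (3) holds for all $u\in\mathbb F^q$, since both sides are multilinear in $u$.

**Step 2** is to build a verifier. It holds a claim about one value of $A_{t+1}$, beginning with the claim of acceptance.

The summand of (3) has degree at most two in each of $3q$ variables. The sum-check protocol [19] reduces the claim to one about the summand at a random point $(r_1,r_2,r_3)$. In this protocol, an honest prover keeps a true claim true. A false claim is rejected or remains false, except with probability $6q/s$.

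The prover next sends a polynomial of degree at most $2q$, claimed to be $A_t$ on the quadratic curve through $r_1,r_2,r_3$. The verifier checks it against the claim about the summand. Its value at a random point becomes the new claim. A wrong polynomial gives a true claim with probability at most $2q/s$.

The verifier evaluates $\Gamma$, and finally $A_0$, by summing over the Boolean cube. It accepts strings in $\mathcal L$ surely when the prover is honest. It accepts other strings with probability at most $2^p\cdot8q/s\le1/2$.

**Step 3** is to pass to counters. The verifier runs in time $2^{O(\ell)}$ and stores $O(\ell)$ field elements, or $O(\ell^2)$ bits. It stores each message before tossing the next coins, so every coin can be public at once.

Hold its tape as two stacks encoded in counters [20]. One step then takes $2^{O(\ell^2)}$ moves. The prover's bits become the player's choices, and the coins become coin moves.

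Finally, insert two trivial moves through fresh nodes before each move and before each of its targets. This makes the game sparse and preserves the optimal winning probability. A large enough $a$ completes the proof. ∎

### B. Proof of Lemma 2

**Step 1** is the construction. Write $z=(p,y)\in\mathbb R^V\times\mathbb R^c$. Node $v$ with counters $y$ corresponds to $(e_v,y)$, where $e_v$ is a unit vector. Let $z_0$ correspond to the initial configuration.

Consider a move $r$ with source $u$ and update $\theta_r$, where $\theta_r=0$ for a coin move. Let $\bar e_r$ be the average of the unit vectors of its targets. The move contributes the direction
$$\sigma_r:=(\bar e_r-e_u,\ \theta_r).$$
A coin move with targets $v,v'$ also contributes $\sigma'_r:=((e_v-e_{v'})/2,\,0)$.

Let $G_r\subseteq[0,R]^c$ be the box of real counter vectors satisfying the guard of $r$. The boxes $\mathcal S_i$ are $\{e_{\rm acc}\}\times[0,R]^c$ for the accepting node, and
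$$(\{e_u\}\times G_r)-R\sigma_r\quad\text{for each move } r \text{ with source } u.$$

Each step increases $\|z\|_2^2$ by at least $1/(2h^2)$ in expectation. Hence
$$\text{a walk confined to } \|z\|\le4R+1 \text{ takes } O(R^2h^2) \text{ steps in expectation.}\tag{4}$$

**Step 2** proves (a). Follow a strategy that wins with probability one. Since plays have bounded length, it wins for all coin outcomes.

To perform move $r$, walk along $\sigma_r$ until the displacement is $\sigma_r$ or $-R\sigma_r$. In the second case, the walk is in $\mathcal S$ and stops. In the first case, an update move is complete. A coin move is completed by walking along $\sigma_r'$ until the displacement is $\pm\sigma'_r$.

Unless it stops earlier, the walk reaches the accepting box. It stays in $\|z\|\le2R$, and (4) applies from any moment on.

**Step 3** constructs a function that separates $z_0$ from $\mathcal S$ when $\omega\notin\mathcal L$. Call a move $r$ enabled at $(u,y)$ if its source is $u$ and $y\in G_r$. Define $f:V\times\mathbb Z^c\to[0,1]$ to be $0$ at the accepting node and $1$ at other configurations with no enabled move. Elsewhere, require
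$$f(u,y)=\frac R{R+1}\min_{r\text{ enabled}}\mathbb E\,f(\text{configuration after } r).\tag{5}$$
This is a contraction, so $f$ exists. By Lemma 1, its initial value is at least $\frac12(1+1/R)^{-R}\ge1/(2e)$.

Let $\chi(s):=\cos^2(\pi s/2)$ for $|s|\le1$, and $\chi(s):=0$ otherwise. Its integer translates sum to one. For $y\in\mathbb R^c$, put
$$f_v(y):=\sum_{\zeta\in\mathbb Z^c}f(v,\zeta)\prod_{j\in[c]}\chi(y_j-\zeta_j).$$
The function $f_v$ extends $f(v,\cdot)$. Its gradient is bounded and Lipschitz, with constants depending only on $c$.

For an update move $r$ from $u$ to $v$, set $\theta(u,v):=\theta_r$ and $\theta(v,u):=-\theta_r$. Set $\theta:=0$ on all other pairs. Sparseness makes this consistent. Define
$$Y_v(z):=y+\sum_{u\in V}p_u\theta(u,v),\qquad \Phi(z):=\sum_{v\in V}p_vf_v(Y_v(z)).$$

If $v\in V_r$, then $Y_v$ is constant along the directions of $r$. Indeed, for an update move, the change $\theta_r$ in $y$ is cancelled by the change $-\theta_r$ in the sum. For a coin move, neither term changes.

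We have $\Phi(z_0)\ge1/(2e)$, and $\Phi=0$ on the accepting box. For $y\in G_r$, the invariance of $Y_v$ gives
$$\Phi\big((e_u,y)-R\sigma_r\big)=(R+1)f_u(y)-R\,\mathbb E_vf_v(y+\theta_r),$$
where $v$ is a uniform target of $r$. Since $G_r$ has integer corners, this is a convex combination of the same expression at integer points of $G_r$. It is nonpositive by (5). Thus $\Phi\le0$ on $\mathcal S$.

**Step 4** corrects $\Phi$ so that it is almost a submartingale. For a direction $\sigma$ of move $r$, let
$$\mathcal D_\sigma F(z):=h^2\left[\tfrac12F(z+\sigma/h)+\tfrac12F(z-\sigma/h)-F(z)\right].$$
The terms of $\Phi$ with $v\in V_r$ are affine along $\sigma$. In the other terms, $p_v$ is constant along $\sigma$. So for a constant $C$ and all $z$,
$$\mathcal D_\sigma\Phi(z)\ge-C\sum_{v\notin V_r}|p_v|.$$

Define $\Psi(z):=\sum p_u^2p_v^2$, summing over unordered pairs of distinct nonadjacent nodes. It vanishes at $z_0$ and on $\mathcal S$. Along $\sigma$, at most one factor of each term changes.

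The $p$-part of $\sigma$ has at least two entries of magnitude at least $1/2$. By sparseness, each $v\notin V_r$ is nonadjacent to one of the corresponding nodes. Therefore
$$\mathcal D_\sigma\Psi(z)\ge\frac14\sum_{v\notin V_r}p_v^2.$$
For $A>0$, let $F:=\Phi+A\Psi$. Since $As^2/4-C|s|\ge-C^2/A$ for all $s$,
$$\mathcal D_\sigma F\ge-|V|C^2/A\quad\text{everywhere.}\tag{6}$$

**Step 5** proves (b). Let $z'$ be the position of the walk when it first satisfies $\|z\|\ge4R$, or its endpoint if this never happens. By (4), (6), and optional stopping, taking $A$ to be a large constant times $R^2$ gives
$$\mathbb EF(z')\ge\frac1{2e}-O(R^2/A)\ge\frac1{10}.$$
On $\|z\|\le4R+1$, the function $F$ is $O(R^5)$-Lipschitz. Also, $F\le0$ on $\mathcal S$. Hence $\mathbb E\,\mathrm{dist}(z',\mathcal S)=\Omega(R^{-5})$.

If $\|z'\|\ge4R$, the martingale property shows that the conditional expected distance of the endpoint from $\mathcal S$ is at least
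$$\|z'\|-2R\ \ge\ \tfrac13(\|z'\|+2R)\ \ge\ \tfrac13\mathrm{dist}(z',\mathcal S).$$
Otherwise the endpoint is $z'$. This proves (b). ∎

### C. Proof of Theorem 3

Dynamic programming over consumption vectors computes OPT exactly in exponential time. It remains to prove the lower bounds. Let $h\ge R^6$ be an integer, to be chosen in Step 6, and let $U:=h^2R^{16}$.

**Step 1** defines a convex penalty. Let $k:=k_0+I$, and write $W=(W_1,\dots,W_{k_0},w_1,\dots,w_I)\in\mathbb R^k$. Put
$$z(W):=z_0+\frac1h\sum_{x\le k_0}W_x\sigma_x,\qquad \gamma_i(W):=h\,\mathrm{dist}(z(W),\mathcal S_i),$$
$$\phi(W):=I\|w\|_1+\max_{i\in[I]}\Big(\gamma_i(W)-\sum_{j\ne i}|w_j|\Big)^+.$$
Equivalently, $\phi$ is the maximum of $I\|w\|_1$ and the functions $\gamma_i+I|w_i|+(I-1)\sum_{j\ne i}|w_j|$. Each $\gamma_i$ is a maximum of affine functions whose slopes do not depend on $\omega$ or $h$. Hence
$$\phi(W)=\max_{i\in[J]}(a_i\cdot W+\beta_i),$$
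where $J$ and the rational vectors $a_i$ are fixed. Only the offsets $\beta_i$ depend on $\omega$ and $h$, and $|\beta_i|\le4hR$.

**Step 2** bounds the expected penalty. A *sign process* starts at $W=0$, repeatedly adds a fair sign to an adaptively chosen coordinate, and stops after a bounded number of steps. Let $\psi_U$ be the expected absolute value of a sum of $U$ fair signs. It is nondecreasing in $U$ and equals $\sqrt{2U/\pi}+O(1)$.

Suppose that $\omega\notin\mathcal L$ and that a sign process takes exactly $U+1$ steps in the $w$-coordinates. Let $\nu(w)$ be the average of $|\sum_j\varepsilon_jw_j|$ over $\varepsilon\in\{-1,1\}^I$. For each $\varepsilon$, the final sum consists of $U+1$ independent fair signs. Thus $\mathbb E\nu(w)=\psi_{U+1}$.

Let $w_{(2)}$ be the second largest of the $|w_j|$. Averaging first over the signs of the two largest entries gives $\nu(w)\le\|w\|_1-w_{(2)}$. Taking $i$ with $|w_i|$ largest, we get
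$$\phi(W)\ge I\|w\|_1+\gamma_i-(I-1)w_{(2)}\ge I\nu(w)+h\,\mathrm{dist}(z(W),\mathcal S).$$
The point $z(W)$ performs an $h$-walk, so Lemma 2(b) yields
$$\mathbb E\phi(W)\ge I\psi_U+c_1hR^{-5}.\tag{7}$$

Now suppose that $\omega\in\mathcal L$. Run the walk of Lemma 2(a) for at most $U$ steps. By Markov's inequality, it ends in some $\mathcal S_i$ except with probability $O(R^{-14})$. If it does not, take $i=1$. Then take exactly $U$ steps in $w_i$.

All $\gamma_j$ are at most $4hR$. The second term of $\phi$ therefore vanishes unless the walk failed or $|w_i|\le4hR$. The latter event has probability $O(hR/\sqrt U)=O(R^{-7})$. So this process satisfies
$$\mathbb E\phi(W)\le I\psi_U+O(hR^{-6}).\tag{8}$$

**Step 3** defines the instance. Fix a rational $\kappa\in(0,1]$ such that all $\alpha_{i,x}:=\kappa a_i(x)$ have magnitude at most $1/(12k)$. Besides time, there are $J$ *shared* resources, one *private* resource for each $x\in[k]$, and a *quota* resource. The arms are as follows.

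| Arm | Reward | Shared $i$ | Private $x$ | Quota |
|---|---|---|---|---|
| noisy $x\le k_0$ | $3/4$ | $1/2-\alpha_{i,x}$ | Bernoulli$(1/2)$ | 0 |
| noisy $x>k_0$ | $1$ | $1/2-\alpha_{i,x}$ | Bernoulli$(1/2)$ | 1 |
| converter $x\in[k]$ | $1$ | $1/2-2\alpha_{i,x}$ | 1 | 0 |
| filler | $1/2$ | $1/2$ | 0 | 0 |
| dummy | 0 | 0 | 0 | 0 |

An arm with index $x$ uses no other private resource. The arms do not depend on $\omega$ or $h$.

Let $H:=(k+4)U$ and $T:=4H$. The private and quota budgets are $U+1$. Shared resource $i$ has budget
$$H-2U\sum_x\alpha_{i,x}-\kappa\beta_i\ \in\ (H-U,\,H+U).$$
All budgets are within $4hR\le\sqrt T$ of $T\vec b$, for a fixed $\vec b\in(0,1]^d$.

**Step 4** relates rewards to the penalty. For any policy, let $N_x$ and $N'_x$ count the pulls of noisy arm $x$ and converter $x$. Let $P_x$ be the total Bernoulli cost of noisy arm $x$, and let $N$ count all non-dummy pulls. Then $W_x:=2P_x-N_x$, for $x\in[k]$, is a sign process. Define
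$$\Lambda_x:=U-P_x-N_x',\qquad \Lambda_0:=U-\sum_{x>k_0}N_x.$$
The stopping rule ensures that these numbers are at least $-1$.

Since $N_x+2N'_x=2U-W_x-2\Lambda_x$, the remaining budget of shared resource $i$ is
$$H-N/2-\kappa(a_i\cdot W+\beta_i)-2\sum_x\alpha_{i,x}\Lambda_x.\tag{9}$$
Since $\mathbb EP_x=\mathbb EN_x/2$, the expected reward is
$$\frac{(2k+1)U}4+\mathbb E\Big[\frac N2-\frac12\sum_{x\in[k]}\Lambda_x-\frac{\Lambda_0}4\Big].\tag{10}$$
Let $V_0:=H+(2k+1)U/4$.

**Step 5** proves the gap. At termination, (9) is at least $-1$ for every $i$. Therefore
$$N/2\le H+1-\kappa\phi(W)+\tfrac12\sum_{x\in[k]}|\Lambda_x|.$$
Since $|\Lambda_x|-\Lambda_x\le2$, the reward (10) is at most $V_0+k+1-\mathbb E[\kappa\phi(W)+\Lambda_0/4]$.

Append $\Lambda_0+1$ steps in $w_1$ to the sign process. It now has exactly $U+1$ steps in the $w$-coordinates, and $\kappa\phi$ has changed by at most $(\Lambda_0+1)/4$. By (7),
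$$\omega\notin\mathcal L\ \Longrightarrow\ \mathrm{OPT}\le V_0-\kappa I\psi_U-\kappa c_1hR^{-5}+k+2.\tag{11}$$

If $\omega\in\mathcal L$, use the noisy arms to run the process in (8). Then use the converters until every $\Lambda_x$ is zero. This takes at most $(k+2)U<H-U$ pulls, so no resource is exhausted.

Pull the filler until a shared resource runs out. All shared costs used are at least $1/3$, so this happens within $3(H+U)<T$ pulls in total. Then (9) gives $N/2\ge H-\kappa\phi(W)$. By (8) and (10),
$$\omega\in\mathcal L\ \Longrightarrow\ \mathrm{OPT}\ge V_0-\kappa I\psi_U-O(hR^{-6}).\tag{12}$$

**Step 6** chooses $h$. We have $\sqrt T=\Theta(hR^8)$. By (11) and (12), an estimate of OPT within $\sqrt T R^{-14}=O(hR^{-6})$ decides whether $\omega\in\mathcal L$. The budgets and a separating threshold are computable in time polynomial in $\log T$.

For (i), let $s:=\lceil(14\log R)^{1/(2+\epsilon)}\rceil=o(\ell)$ and $\log h:=2^s$. Then $\log\log T\ge s$, so the allowed error is at most $\sqrt TR^{-14}$. A polynomial-time algorithm would decide $\mathcal L$ in time $(\log T)^{O(1)}=2^{o(\ell)}$, a contradiction.

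For (ii), assume without loss of generality that $\epsilon\le1$, and let $\log h:=\lceil(14\log R)^{1/\epsilon}\rceil$. The allowed error is again at most $\sqrt TR^{-14}$. Now $\log T$ is polynomial in $\ell$, so this is a polynomial-time reduction from $\mathcal L$. ∎

### D. Proof of Theorem 4

**Step 1** expresses membership in $\mathcal S$ as an equation. Use Lemma 2 with $h=1$. Let $l_i$ and $u_i$ be the lower and upper corners of $\mathcal S_i$. Give each outcome a vector in $\mathbb Z\times\mathbb Z^D\times\mathbb Z^D$, using the following arms:

- for each direction, a noisy arm with equally likely vectors $\pm(0,2\sigma_x,2\sigma_x)$;
- for each box, a selector with vector $(1,-2l_i,-2u_i)$;
- for each $j\in[D]$, two slack arms with vectors $(0,-e_j,0)$ and $(0,0,e_j)$;
- a filler with vector $0$.

Let $v^*:=(1,-2z_0,-2z_0)$, and let $z$ be the position of the walk driven by the noisy arms. If the vectors sum to $v^*$, exactly one selector $i$ was used, and $l_i\le z\le u_i$. Conversely, if $z\in\mathcal S$, one selector and $O(R)$ slack pulls bring the sum of the noisy vectors to $v^*$.

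**Step 2** packs the equation into one resource. Let $r:=2D+1$, $Q:=R^6$, and $\langle v\rangle:=\sum_{j=1}^{r}v_jQ^{j-1}$. An outcome with vector $v$ has size $Q^r+\langle v\rangle\in[Q^r/2,2Q^r]$. Add a *cash-out* arm with vector $0$ and size $\Gamma:=3Q^r$.

Let $M:=R^3Q^r+\langle v^*\rangle$. The budget is $M+1$, and $T:=3R^3$. Each reward equals the mean size of its arm. Dividing sizes, rewards, and the budget by $\Gamma$ gives a valid instance. The expected reward of a policy is then its expected total size divided by $\Gamma$.

If some sizes sum to $M$, there are at most $2R^3+2$ of them. Each entry of their vector sum then differs from that of $v^*$ by $O(R^4)<Q$. Reducing modulo $Q,Q^2,\dots,Q^r$ shows that the vector sum is $v^*$.

**Step 3** proves the gap. The total size is an integer at most $M+\Gamma$. Equality requires reaching exactly $M$ and then cashing out, which implies $z\in\mathcal S$.

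Suppose that $\omega\notin\mathcal L$. Since $\mathrm{dist}(z,\mathcal S)=O(R^3)$ always, Lemma 2(b) gives $\mathbb P\{z\notin\mathcal S\}=\Omega(R^{-8})$. Hence
$$\mathrm{OPT}\le1+M/\Gamma-\Omega(R^{-8}/\Gamma).$$

Suppose that $\omega\in\mathcal L$. Repeated use of Markov's inequality shows that the walk of Lemma 2(a) ends within $R^3/2$ steps, except with probability $2^{-\Omega(R)}$. In that case, bring the sum to $v^*$, use fillers to reach exactly $R^3$ pulls, and cash out. Otherwise, use fillers until the budget is exhausted. Thus
$$\mathrm{OPT}\ge1+M/\Gamma-2^{-\Omega(R)}.$$

Since $\Gamma=R^{O(1)}$, the two cases are separated. All numbers have $O(\ell^2)$ bits, and the number of arms is constant. Membership in EXP was noted in Part C. ∎

### E. Proof of Theorem 5

To *thin* a policy at rate $q$, we skip each requested pull independently with probability $q$ and give the policy a privately sampled outcome instead. The run seen by the policy has its usual law and is independent of which pulls were skipped.

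**Step 1** bounds the value of extra budget.

**Lemma 7.** *For an integer $A\ge4\ln(dT)$, we have $\mathrm{OPT}(\vec B+A\vec1)\le\mathrm{OPT}(\vec B)+4A/b+2$.*

*Proof of Lemma 7.* Let $q:=2A/(bT)$. If $q\ge1$, the left side is at most $T+A\le3A/b$. Otherwise, thin an optimal policy for the larger budgets at rate $q$. Condition on its run, which has $\tau\le2T$ pulls.

The first $\tau-1$ pulls use less than $B(j)+A$ of resource $j$. If they use at least $B(j)$, the skipped amount has mean at least $2A$. By (1), it exceeds $A$ except with probability $e^{-A/4}$.

So with probability at least $1-1/T$, every kept pull is performed under the budgets $\vec B$. The expected loss is at most $2T(q+1/T)=4A/b+2$. ∎

**Step 2** rounds the block noise. The *noise* of a set of pulls is their total cost minus the sum of their mean costs.

**Lemma 8.** *Let $\gamma:=1/(4\eta m)$. For each arm $x$, one can compute in time $(Lm)^{O(d)}$ the law of a vector $\xi_x\in\gamma\sqrt K\,\mathbb Z^d$ with $\|\xi_x\|\le5\eta\sqrt K$. It can be coupled with $K$ pulls of $x$ so that it is within $\sqrt K/m$ of their noise, except with probability $P^{-2}$.*

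*Proof of Lemma 8.* Write $K=4^r$. Since $K\le T$, we have $r+1\le\eta$. At level 0, round the noise of one pull without bias to $\gamma\mathbb Z^d$. At level $i$, add four independent vectors of level $i-1$ and round without bias to $\gamma2^i\mathbb Z^d$.

In each coordinate, the accumulated rounding error at level $i$ is a martingale. Its squared increment bounds sum to at most $(i+1)\gamma^24^i$. By Azuma's inequality, its magnitude exceeds $2^i/m$ with probability at most $2P^{-8}$. The true noise exceeds $4\eta2^i$ in magnitude with probability at most $2P^{-8}$.

Replace any vector of level $i$ with norm above $5\eta2^i$ by zero. A union bound over at most $2K$ vectors and $d$ coordinates shows that, except with probability $4P^{-7}$, no replacement occurs and the final error is at most $\sqrt K/m$.

Each level has $(\eta m)^{O(d)}$ possible values, and its law is computed from the previous one by convolution. To keep bit lengths polynomial, round each law by at most $P^{-5}$ in total variation. This changes the final law by at most $2KP^{-5}$. The two failure probabilities sum to less than $P^{-2}$. ∎

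**Step 3** shows that small padding suffices to stay in $\mathcal X$. Let $s\ge0$ be nonzero with $\|s\|_1\le m+d$. Among the vectors $\vec\lambda_x$ with $s_x>0$, choose a maximum-volume basis of their span.

By Cramer's rule, each of these vectors has coordinates in $[-1,1]$ in this basis. So $\vec\lambda(s)$ has coordinates of magnitude at most $m+d$. Round them up to multiples of $1/m$. This gives $y\ge0$ with
$$K\vec\lambda(s)+\vec\lambda(y)\in\mathcal X.$$
The vector $y$ has at most $d$ nonzero entries. Each is at most $K/m$ and belongs to an arm with $s_x>0$.

**Step 4** shows that $\hat V\ge\mathrm{OPT}-4$. We simulate an optimal BwK policy inside the MDP. Cut the sequence of outcomes of each arm into blocks of length $K$, and sample the first two blocks privately.

When the policy begins a later block of arm $x$, take a block action for $x$. Choose its padding by Step 3, where $Ks$ counts the pulls represented by all block actions so far, including earlier padding and the new block. Sample the block from its conditional law given the observed $\xi_x$. The policy thus sees outcomes with the correct law.

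Suppose that it stops after $N_x$ pulls of each arm $x$. The number of block actions for $x$ is $k_x=(\lceil N_x/K\rceil-2)^+$, and $\sum_xk_x\le m$. In particular, $\|s\|_1\le m+d$ throughout.

If $k_x=0$, then $s_x=0$ and $N_x\le2K$. If $k_x\ge1$, the total padding of $x$ is at most $K$, so
$$k_xK\le Ks_x\le(k_x+1)K<N_x\le(k_x+2)K.$$
Hence $y:=N-Ks$ satisfies $y\ge0$ and $\|y\|_1\le2nK$. Finish with this $y$ if it is feasible, and abort otherwise. Finishing gives total reward exactly $\mu(N)$.

Feasibility means $\vec\lambda(N)+z\le\vec B+\Delta\vec1$. The simulated consumption is at most $\vec B+\vec1$. Its noise differs from $z$ by rounding errors and by the noise of at most two intervals of outcomes per arm. These intervals have length at most $2K$ and lie within the first $2T$ outcomes.

Except with probability $1/P$, the rounding errors total at most $\sqrt K$. By Hoeffding's inequality and a union bound, except with probability $1/P$, all such intervals have noise at most $3\eta\sqrt K$. Since $1+\sqrt K+6n\eta\sqrt K\le\Delta$, we abort with probability at most $2/P$. The expected loss is at most $2(P+T)/P\le4$.

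**Step 5** proves the reverse bound. Run an optimal MDP policy with real pulls. For a block action, pull its arm $K$ times and draw $\xi_x$ from the coupling. Postpone all padding.

If the policy finishes, let $Y$ be the sum of all its vectors $y$, and pull each arm $\lfloor Y_x\rfloor$ times. There are at most $(2n+d)K$ such pulls. Their noise is at most $\eta\sqrt{(2n+d)K}$, except with probability $1/P$.

So, outside an event of probability $2/P$, finishing implies that the real consumption is strictly below $\vec B+2\Delta\vec1$. The mean rewards of the real pulls then sum to at least the MDP reward minus $n$. The MDP reward is always at most $P$, and it is nonpositive after aborting. By Lemma 7,
$$\hat V\le\mathrm{OPT}(\vec B+2\Delta\vec1)+n+2\le\mathrm{OPT}+8\Delta/b+n+4\le\mathrm{OPT}+9\Delta/b.$$

The choice of $K$ gives the stated error. It also gives $m=O((n+d)^2\eta^2/(b\delta)^2)$. Both $S$ and $z$ take $(Lm)^{O(d)}$ values, which gives the running time. ∎

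### F. Proof of Theorem 6

**Step 1** shows that the counters are accurate. For one resource, let $Z$ be the exact sum of the evicted costs. After scaling, $Z<2^{3L}$ during the first $T$ pulls. We claim that, for any adaptively chosen sequence of costs, with probability at least $1-\rho$,
$$|Y-Z|\le\theta Z\quad\text{for all resources, throughout the first } T \text{ pulls.}\tag{13}$$

The difference $Y-Z$ is the martingale of rounding errors. Fix $0\le i<3L$. Stop this martingale just before $Z$ exceeds $2^{i+1}$, or just after (13) first fails.

Every value rounded before stopping is at most $2^{i+2}$. Hence the gap between its surrounding grid points is at most $g:=2^{i+3-p}$. Since $Y$ is a grid point, rounding $Y+c'$ has variance at most $c'g$. The total conditional variance is therefore at most $2^{i+1}g$.

A first failure with $Z\in[2^i,2^{i+1}]$ requires a deviation above $\theta2^i$. By (2), it has probability at most $2\exp(-\theta^22^p/40)$. A union bound over $i$ and the resources proves the claim.

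Let $S$ be the true consumption of a resource. Under (13),
$$S\le\hat S\le S+\frac{2\theta}{1-\theta}Z\le S+\epsilon Z/2.\tag{14}$$
Also, $\hat S$ never decreases.

**Step 2** bounds the running time and $\hat V$ from above. After at most $k$ pulls, each pull raises the time counter by one in expectation. This counter is at most $2T$ at termination. So from any state, every policy stops within $k+2T$ pulls in expectation, and the MDP can be solved by linear programming.

Each resource has at most $(L+1)^k$ possible multisets and $O(2^pL)$ nonterminal counter values. Since $2^p=\mathrm{poly}(L/\epsilon)$, the running time follows.

Drive the optimal MDP policy with real pulls. By (14), the MDP continues beyond the end of real play with probability at most $\rho$. Since $\mathrm{OPT}\ge\max_x\mu_x$, the real expected reward is at least
$$\hat V-\rho(k+2T)\max_x\mu_x\ \ge\ \hat V-\epsilon\,\mathrm{OPT}.\tag{15}$$
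In particular, $\hat V\le(1+\epsilon)\mathrm{OPT}$.

**Step 3** bounds $\hat V$ from below. Thin an optimal BwK policy at rate $\epsilon$, and perform the kept pulls in the MDP. Condition on the simulated run, which has $\tau\le T$ pulls.

Fix a resource, and let $c_1,\dots,c_{\tau-1}$ be its costs before the last pull. Their sum is below the budget. After adding $k$ zeros to this list, let $a$ be its $k$-th largest entry and $Z^*$ the sum of all but the $k$ largest.

If $a=0$, then $Z^*=0$. Otherwise,
$$\sum_t\min\{c_t,a\}/a=k+Z^*/a.$$
Apply (1) to the skipped terms of this sum. Except with probability $e^{-\epsilon k/8}\le\epsilon/d$, the skipped costs total at least $\epsilon Z^*/2$.

The evicted sum of the kept costs is at most $Z^*$. So by (14), the estimate after these kept pulls is at most $\sum_tc_t$, which is below the budget.

With probability at least $1-\epsilon-\rho$, this holds for all resources, and the MDP performs every kept pull. Each simulated pull is therefore rewarded with conditional probability at least $1-3\epsilon$. Thus $\hat V\ge(1-3\epsilon)\mathrm{OPT}$. Together with (15), this proves the theorem. ∎

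**The stochastic knapsack convention.** Suppose that there is no time limit, that OPT is finite, and that the first pull exceeding a capacity earns nothing. After scaling to integers, let each budget be the capacity plus one.

Discard arms that never consume anything. Each remaining arm consumes at least one unit with probability at least $2^{-L}$, so play lasts $2^{O(L)}$ pulls in expectation. The expected future reward is always at most OPT. By Markov's inequality, imposing a horizon $T=2^{O(L)}/\epsilon$ thus loses at most $\epsilon\,\mathrm{OPT}$.

In Algorithm 2, reward a pull only if the MDP does not stop at it, and divide $\rho$ by $2^{L+1}$. Step 3 applies unchanged to the first $\tau-1$ pulls.

In Step 2, any arm that the MDP can reward fits by itself with probability at least $2^{-L}$, so it has $\mu_x\le2^L\,\mathrm{OPT}$. The MDP reward exceeds the real reward by at most $\rho(k+2T+1)2^L\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}$ in expectation. The algorithm is therefore a PTAS under this convention as well.
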